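# A cube-root law for repeated coordination under entropic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear problem with an entropic constraint gives the long-run cost of a coordination game in which one player foresees the states and informs the other only through her actions. We determine how closely, and at which horizons, strategies can follow this value. For every game with an active constraint, when the uninformed player sees only actions, we characterize all achievable regret curves up to constant factors. The best regret achievable at all horizons $t$ at once has order $t^{1/3}$, and the discounted value converges at the rate $(1-\delta)^{2/3}$. When past states are also observed, almost every such game falls into one of two classes, according to the support of its optimal solution. In the first class the same law holds. In the second, which has nonempty interior, the regret is at most logarithmic at all horizons. For balanced games, including online matching pennies, we find the exact constant of the discounted rate.

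**Keywords** entropic constraints · repeated games · implicit communication · discounting · convergence rate

**Mathematics Subject Classification** 91A20 · 94A34 · 90C25

## 1 Introduction

This paper studies the speed at which a repeated game approaches the value of a linear problem with an entropic constraint. The constraint was found by Gossner, Hernández and Neyman [6] for a team in which player 1 foresees an i.i.d. sequence of states and can inform player 2 only through payoff-relevant actions. It reappears in *implicit communication* [4], *empirical coordination* [11] and *coded power control* [10], and it covers the *distortion-rate* problem. Briceño-Arias and Le Treust [2] compute the value $v$ and the Lagrange multiplier $\lambda$ by a Bregman proximal gradient method. Cuff and Zhao [4] prove that $v$ is the same whether or not player 2 observes past states.

These results concern the limit of an infinite horizon. They leave open what impatient players lose, whether one pair of strategies can be nearly optimal at every horizon, and whether observing the states is really worthless. We answer these three questions when the constraint is active. Let $R_t$ be the expected cost of the first $t$ stages minus $tv$.

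1. If player 2 sees only actions, the best achievable curves $t\mapsto 1+R_t$ are, up to constant factors,
$$t\mapsto\sum_{i=1}^t\frac1{y_i}+\sqrt{y_t},$$
where $y\ge1$ is any $1$-Lipschitz sequence with $y_0=1$ (Theorems 4.3 and 5.2). Hence the optimal horizon-free regret has order $t^{1/3}$, and the discounted loss has order $(1-\delta)^{2/3}$. A horizon $T$ known only to within $L$ stages costs a regret of order $\ln T+L^{1/3}$.

2. If player 2 also sees past states, almost every game obeys a dichotomy (Theorems 6.1 and 6.2). When the optimal solution uses no more actions of player 2 than there are states, the same characterization holds. Otherwise one pair of strategies has $R_t=O(\ln t)$ at all horizons. Thus, on an open set of games, observing the states reduces the regret exponentially while leaving $v$ unchanged.

3. For balanced games we compute the leading term of the discounted loss (Theorem 7.1). In online matching pennies it is approximately $0.727\,(1-\delta)^{2/3}$.

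Earlier second-order results treat block codes sent over a separate link. The distortion redundancy of such codes has order $(\ln n)/n$ [20], and finite-blocklength empirical coordination is analyzed in [15]. Tree codes attain the distortion-rate function [5], and revealing the past of a memoryless source to the decoder does not improve it [19]. Merhav [16] relates random tree codes to directed polymers.

The closest mathematical precedents concern branching random walks. Their minimum at a fixed time has a logarithmic correction [1, 8, 14], so a logarithm at one known horizon is to be expected. A functional of the above shape governs survival below an $n^{1/3}$ barrier in the work of Jaffuel [9]. The first zero of the Airy function appears for time-inhomogeneous steps in Maillard and Zeitouni [12] and Mallein [13]. Our constant agrees with the one obtained by formally inserting discounted steps into [13, (1.11)]. Those papers study a tree with independent displacements. Our lower bounds hold for all strategies, and the characterization requires no symmetry.

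Two coding ideas are borrowed. Proposition 4.1 adapts the likelihood encoder [17] to trees. Theorem 6.1(ii) switches between two optimal laws, as Wagner, Shende and Altuğ [18] do for channels with feedback.

Section 2 presents the game, and Section 3 splits the regret into two nonnegative parts. Section 4 constructs the strategies. Sections 5 and 6 treat unobserved and observed states. Section 7 contains the sharp constant and examples.

## 2 Motivation

We write $\Delta(I)$ for the set of probability distributions on a finite set $I$.

**Problem 2.1.** Let $A,B,S$ be nonempty finite sets with $|A|\ge2$, let $p\in\Delta(S)$ have full support, and let $c=(c^s_{ab})$ be real costs. For a kernel $q\in\Delta(A\times B)^S$, put
$$\beta(q)_b=\sum_{a,s}p_sq^s_{ab},\qquad g(q)=\sum_{a,b,s}p_sq^s_{ab}\ln\frac{q^s_{ab}}{\beta(q)_b},$$
and write $\mathbb E_q$ for expectation under $(p_sq^s_{ab})$. The problem is to find
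$$v=\min\{\mathbb E_q\,c \mid g(q)\le0\}.$$

We assume throughout that the constraint is *active*, meaning that $v>\sum_sp_s\min_{a,b}c^s_{ab}$. This forces $|S|\ge2$.

The assumption excludes little. For almost every $c$, each state has a unique cheapest pair $(a,b)$. At the kernel selecting these pairs, $g$ is the mutual information of $b$ and $s$. So the constraint is active unless the same $b$ is best in all states, and then no communication is needed.

In the repeated game the states $s_1,s_2,\dots$ are i.i.d. with law $p$, and $s^t=(s_1,\dots,s_t)$. Player 1 plays a measurable function $a_t=\sigma_t(s^\infty)$ of the whole sequence. As in [2], we consider two sets of pure strategy pairs $(\sigma,\tau)$:
$$\Sigma:\ b_t=\tau_t(a^{t-1},s^{t-1}),\qquad\qquad \Pi:\ b_t=\tau_t(a^{t-1}).$$
Thus $\Pi\subset\Sigma$. The *regret* of a pair is
$$R_t=\mathbb E\sum_{i=1}^tc^{s_i}_{a_ib_i}-tv.$$
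For $\mathcal X\in\{\Pi,\Sigma\}$ and $0<\delta<1$, let $v^{\mathcal X}_\delta$ be the infimum over $\mathcal X$ of $(1-\delta)\sum_{t\ge1}\delta^{t-1}\mathbb E\,c^{s_t}_{a_tb_t}$. Summation by parts gives
$$v_\delta^{\mathcal X}-v=\inf_{\mathcal X}\ (1-\delta)^2\sum_{t\ge1}\delta^{t-1}R_t.\tag{1}$$

**Definition 2.2.** A *clock* is a real sequence $(y_t)_{t\ge0}$ with $y_0=1$, $y_t\ge1$ and $|y_{t+1}-y_t|\le1$. Its *profile* is
$$\Phi_t(y)=\sum_{i=1}^t\frac1{y_i}+\sqrt{y_t}.$$

Since $y_i\le i+1$, every clock satisfies
$$\Phi_t(y)\ge\ln(t+2).\tag{2}$$

One may read $y_t$ as the time scale over which the players average out randomness. Averaging over $y$ stages costs $1/y$ per stage. It also needs a reserve of $\sqrt y$ nats of information that has been sent but not yet used.

Below, $C$ and $\kappa$ are positive constants that depend only on the game and may change from line to line. We write $\asymp$ for equality up to such factors.

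## 3 Preliminaries and decomposition of the regret

Given $\lambda>0$ and $z\in\mathbb R^S$, define
$$x^s_{ab}=\frac{c^s_{ab}-z_s}{\lambda},\qquad \rho_b=\sum_{a,s}p_se^{-x^s_{ab}},\qquad K_b(a,s)=\frac{p_se^{-x^s_{ab}}}{\rho_b}.$$
Let $\pi_b\in\Delta(S)$ be the marginal of $K_b$, let $\mu_b=\mathbb E_{K_b}x$, and let $B_0=\{b\mid\rho_b=1\}$. We call $(\lambda,z)$ a *certificate* if $\rho_b\le1$ for all $b$ and the set
$$\mathcal B=\Big\{\beta\in\Delta(B_0)\ \Big|\ \sum_b\beta_b(\pi_b,\mu_b)=(p,0)\Big\}$$
is nonempty. The next result is a form of the usual optimality conditions of rate-distortion theory [3, Chap. 8].

**Proposition 3.1.** *Problem 2.1 has the following properties.*

*(i) A certificate exists.*

*(ii) For any certificate, $v=\langle p,z\rangle$, and the solutions are exactly the kernels $q^s_{ab}=\beta_be^{-x^s_{ab}}$ with $\beta\in\mathcal B$.*

*(iii) Every solution $\bar q$ has $V:=\sum_sp_s\operatorname{Var}_{\bar q^s}(x^s)>0$, and the certificate is unique.*

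*Proof.* (i): By [2, Propositions 3.2 and 5.1], there are a solution $\bar q$ and $\lambda>0$ such that $g(\bar q)=0$ and $\bar q$ minimizes $\mathbb E_qc+\lambda g(q)$ over all kernels. With $\bar\beta=\beta(\bar q)$, the pair $(\bar q,\bar\beta)$ therefore minimizes $\mathbb E_q[c+\lambda\ln(q^s_{ab}/\beta_b)]$.

For fixed $\beta$, the unique minimizer in $q$ is $\beta_be^{-c^s_{ab}/\lambda}/Z_s(\beta)$, where $Z_s(\beta)$ normalizes. The minimum is $-\lambda\sum_sp_s\ln Z_s(\beta)$. Put $z_s=-\lambda\ln Z_s(\bar\beta)$, so that $\bar q=\bar\beta e^{-x}$.

Differentiating at $\bar\beta$ toward the vertex $b$ gives $\rho_b\le1$. The identity $\beta(\bar q)=\bar\beta$ gives $\operatorname{supp}\bar\beta\subset B_0$. Finally, $\sum_b\bar\beta_b\pi_b=p$ and $\sum_b\bar\beta_b\mu_b=-g(\bar q)=0$.

(ii): For a kernel $q$ with $\beta=\beta(q)$, the log-sum inequality gives
$$\mathbb E_qx+g(q)=\mathbb E_q\ln\frac{q^s_{ab}}{\beta_be^{-x^s_{ab}}}\ge-\ln\sum_b\beta_b\rho_b\ge0.$$
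The left side vanishes exactly when $q=\beta e^{-x}$. Since $\mathbb E_qc=\langle p,z\rangle+\lambda\mathbb E_qx$, a feasible kernel costs at least $\langle p,z\rangle$. Equality means that $q=\beta e^{-x}$ and $g(q)=0$, which describes the kernels in the statement.

(iii): If $V=0$, each $x^s$ is constant on the support of $\bar q^s$. Normalization makes this constant $\ln|A|$, contradicting $\mathbb E_{\bar q}x=0$. Now $\bar q$ determines $x$ on its support, where some $x^s$ is not constant. So $c=z+\lambda x$ determines $\lambda$ and then $z$. ∎

We fix the certificate, a solution $\bar q=\bar\beta e^{-x}$ and the corresponding $V$. Put $X_t=x^{s_t}_{a_tb_t}$, so that $R_t=\lambda\sum_{i\le t}\mathbb EX_i$.

Take a pair in $\Sigma$. Let $\mathcal F_t$ be generated by $(a^t,s^t)$, and let $r_t$ be the conditional law of $(a_t,s_t)$ given $\mathcal F_{t-1}$. The action $b_t$ is $\mathcal F_{t-1}$-measurable. Define, along the realized play,
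$$J_t=-\ln\mathbb P(a^t\mid s^t)\ge0,\qquad \hat d_t=\mathrm{KL}(r_t\,\|\,K_{b_t})-\ln\rho_{b_t}\in[0,C].$$
Put $e_t=\mathbb EJ_t$, $d_t=\mathbb E\hat d_t$ and $D_t=\sum_{i\le t}d_i$. The conditional entropy $e_t=H(a^t\mid s^t)$ is the information already sent about states later than $t$.

**Proposition 3.2.** *Every pair in $\Sigma$ has the following properties.*

*(i) $R_t=\lambda(e_t+D_t)$.*

*(ii) For $0\le k<t$, we have $\sum_{i=k+1}^tX_i=J_t-J_k+\Lambda$, where $\mathbb E|\Lambda|\le D_t-D_k+2$.*

*(iii) If $f(a,b,s)$ has mean zero under $K_b$ for each $b\in B_0$, then*
$$\big|\mathbb E[f(a_t,b_t,s_t)\mid\mathcal F_{t-1}]\big|\le C\|f\|_\infty\,\hat d_t^{1/2}.$$

*Proof.* (i): We have $J_0=0$ and $J_t-J_{t-1}=\ln(p_{s_t}/r_t(a_t,s_t))$. Hence
$$\ell_t:=X_t-(J_t-J_{t-1})=\ln\frac{r_t(a_t,s_t)}{\rho_{b_t}K_{b_t}(a_t,s_t)},\qquad\mathbb E[\ell_t\mid\mathcal F_{t-1}]=\hat d_t.\tag{3}$$
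Summing gives the claim.

(ii): Here $\Lambda=\sum_{i=k+1}^t\ell_i$ has mean $D_t-D_k$. Since $\mathbb E[e^{-\ell_i}\mid\mathcal F_{i-1}]\le1$, we get $\mathbb E\Lambda^-\le\mathbb Ee^{-\Lambda}\le1$.

(iii): If $b_t\in B_0$, use Pinsker's inequality. Otherwise $\hat d_t\ge\kappa$. ∎

We also need a standard drift estimate, of the kind proved in [7].

**Lemma 3.3.** *Let $Z_0=0$ and $Z_i=Z_{i-1}+u_i+\xi_i$, where $u_i$ is predictable and the $\xi_i$ are martingale differences bounded by $\Gamma$. Let $j_0\ge0$ and $\gamma>0$. Suppose that $u_i\ge\gamma$ when $Z_{i-1}<-j_0$, and that $Z_i\ge-j_0-\Gamma$ otherwise. Then, for all $t$ and $\theta\ge0$,*
$$\mathbb P(Z_t<-j_0-\Gamma-\theta)\le2\Gamma^2\gamma^{-2}e^{-\gamma\theta/\Gamma^2}.$$

*Proof.* Consider the last time before $t$ at which $Z\ge-j_0$. The event implies that $\sum_{i=t-m+1}^t\xi_i<-\theta-\gamma m$ for some $m\ge1$. By Azuma's inequality, this has probability at most $\exp(-\gamma\theta/\Gamma^2-\gamma^2m/(2\Gamma^2))$. Sum over $m$. ∎

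## 4 Achievability of the profiles

We first allow both actions to depend on the current state, and then implement the resulting process by admissible strategies.

A *rule* assigns to each history $h=(a^{i-1},b^{i-1},s^{i-1})$ a law $\beta^h\in\Delta(B)$ and a kernel $q^h$ with $C^{-1}\beta^h_b\le q^{h,s}_{ab}\le C\beta^h_b$. In its *ideal play*, with law $\widetilde{\mathbb P}$, the state $s_i$ is drawn from $p$ independently of the past, and then $(a_i,b_i)$ is drawn from $q^{h_i,s_i}$. Define
$$I_t=\sum_{i=1}^t\ln\frac{\beta^{h_i}_{b_i}}{q^{h_i,s_i}_{a_ib_i}},\qquad W_t=\sum_{i=1}^tX_i.$$
The next proposition uses a pathwise version of the entropic constraint: the credit $I_t$ must rarely be very negative.

**Proposition 4.1.** *Let $n\ge1$ and $\theta\ge0$. Suppose that a rule satisfies $\widetilde{\mathbb P}(\min_{t\le n}I_t<-\theta)\le n^{-2}$. Then some pair in $\Sigma$ satisfies*
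$$R_t\le\lambda\widetilde{\mathbb E}W_t+C(1+\theta+\ln n)\qquad(1\le t\le n).$$
*If $\beta^h$ does not depend on $h$, the pair can be taken in $\Pi$.*

*Proof.* Take $M=|A|^k$ copies of the $A$-ary tree of depth $n$, and attach independent uniform variables to their nodes. Fix a state sequence $\mathbf s\in S^n$. Working from the root, label each node $a^{i-1}$ with an action $b_i$, obtained by applying the quantile function of $\beta^{h_i}$ to its uniform variable. The label depends on $\mathbf s$ only through $s^{i-1}$. It does not depend on $\mathbf s$ at all if $\beta^h$ is constant.

Each leaf now specifies a play. Call the play *good* if $\min_{t\le n}I_t\ge-\theta$, and give the leaf the weight $e^{-I_n}\mathbf 1_{\rm good}$. For a function $f$ of the play with $|f|\le1$, let $G_f$ be the weighted sum of $f$ over one tree. The labels along a fixed path have law $\prod_i\beta^{h_i}_{b_i}$. Therefore
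$$\mathbb EG_f=\widetilde{\mathbb E}[f\mathbf 1_{\rm good}\mid\mathbf s].$$

To bound the second moment, condition on the variables along a good path. The paths that leave it just after depth $j$ have total conditional expected weight at most $C|A|e^{-I_j}\le Ce^\theta$. The path itself has weight at most $e^\theta$. Hence
$$\mathbb EG_f^2\le\mathbb EG_1^2\le Cne^\theta.$$
Let $\bar G_f$ be the average over the $M$ trees. We can choose $k\le C(1+\theta+\ln n)$ so that its standard deviation is at most $n^{-2}$.

Select one leaf among all the trees with probability proportional to its weight, or arbitrarily if all weights vanish. The mean $\hat f$ of $f$ under this selection satisfies $\bar G_f=\hat f\bar G_1$. Thus $|\hat f-\bar G_f|\le|1-\bar G_1|$, and
$$\mathbb E\big|\hat f-\widetilde{\mathbb E}[f\mid\mathbf s]\big|\le2n^{-2}+2\widetilde{\mathbb P}(\text{not good}\mid\mathbf s).$$

Make these selections independently for the different sequences $\mathbf s$. Given the trees, the $p^{\otimes n}$-average of $f$ over the selected plays has variance at most $(\max_sp_s)^n$. Its expected distance from $\widetilde{\mathbb E}f$ is therefore at most $Cn^{-2}$. Apply this to $f=W_t/(n\|x\|_\infty)$ and sum over $t\le n$. For some fixed realization of the trees and selections, the mean of every $W_t$ is within $C$ of $\widetilde{\mathbb E}W_t$.

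Player 1 takes the leaf selected for $(s_{k+1},\dots,s_{k+n})$. She announces its tree in the first $k$ stages and then plays its path. Player 2 plays the labels along that path. The first $k$ stages and the shift of time change each $R_t$ by at most $Ck$. ∎

The next lemma shows that giving the credit a drift $u$ costs $u+O(u^2)$.

**Lemma 4.2.** *There are $u_0>0$ and kernels $q(u)$, $|u|\le u_0$, with $C^{-1}\bar\beta_b\le q(u)^s_{ab}\le C\bar\beta_b$, such that $\iota=\ln(\bar\beta_b/q(u)^s_{ab})$ satisfies*
$$\mathbb E_{q(u)}\iota=u,\qquad\mathbb E_{q(u)}x=u+\frac{u^2}{2V}+O(|u|^3),\qquad\mathbb E_{q(u)}\iota^2=\mathbb E_{\bar q}x^2+O(|u|).$$

*Proof.* Put $\psi_s(\alpha)=\ln\mathbb E_{\bar q^s}e^{\alpha x}$ and $\psi=\sum_sp_s\psi_s$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(0)=V$.

For the kernel $\bar q\,e^{\alpha x-\psi_s(\alpha)}$ we have $\iota=x-\alpha x+\psi_s(\alpha)$. The mean of $x$ is $\psi'(\alpha)$, and the mean of $x-\iota$ is $\alpha\psi'(\alpha)-\psi(\alpha)=V\alpha^2/2+O(|\alpha|^3)$. So the mean of $\iota$ is a smooth function $u=V\alpha+O(\alpha^2)$, which we invert near $0$. ∎

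**Theorem 4.3.** *For every clock $y$, some pair in $\Pi$ satisfies $R_t\le C\Phi_t(y)$ for all $t\ge1$.*

*Proof.* *The rule.* Choose $\Gamma$ with $|\iota|+2u_0\le\Gamma$ for all the kernels of Lemma 4.2. Put
$$f(j)=\frac{4\Gamma^2}{\max\{j,4\Gamma^2/u_0\}},\qquad Y_i=1+y_i.$$
Starting from $Z_0=0$, define
$$Z_i'=Z_{i-1}-\frac{Z_{i-1}^+}{Y_i},\qquad u_i=f(Z_i')-\frac{Z_{i-1}^+}{Y_i},\qquad\bar u_i=\max\{u_i,-u_0\}.$$
At stage $i$ use $\bar\beta$ and $q(\bar u_i)$. Then set
$$\xi_i=I_i-I_{i-1}-\bar u_i,\qquad Z_i=Z_{i-1}+u_i+\xi_i=Z_i'+f(Z_i')+\xi_i.$$
The $\xi_i$ are martingale differences, $|Z_i-Z_i'|\le\Gamma$, and $Z_i\le I_i$. Since $\bar u_i-u_i\le u_i^2/u_0$, Lemma 4.2 gives
$$\widetilde{\mathbb E}W_t\le\widetilde{\mathbb E}Z_t+C\sum_{i\le t}\widetilde{\mathbb E}u_i^2.\tag{4}$$

*Size of the reserve.* Let $m_i=\widetilde{\mathbb E}(Z_i^+)^2$. The function $(j^+)^2$ has a $2$-Lipschitz derivative, and $j^+f(j)\le4\Gamma^2$. Hence
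$$m_i\le(1-1/Y_i)^2m_{i-1}+9\Gamma^2.$$
We have $Y_{i-1}\le Y_i+1$ and $(1-1/Y)^2(Y+1)\le Y-1$. Induction gives $m_i\le9\Gamma^2Y_i$. Consequently,
$$\widetilde{\mathbb E}Z_t^+\le C\sqrt{y_t},\qquad\widetilde{\mathbb E}(Z_{i-1}^+/Y_i)^2\le C/y_i.\tag{5}$$

*Cost of the upward drift.* Let $F(j)=\int_0^jf$. On $[j-\Gamma,j+\Gamma]$ we have $f\le2f(j)$, and so $|f'|\le f^2/(4\Gamma^2)\le f(j)^2/\Gamma^2$. Taylor's formula gives
$$\widetilde{\mathbb E}[F(Z_i)-F(Z_i')]\ge\tfrac12\widetilde{\mathbb E}f(Z_i')^2.$$
Moreover, $F(Z_{i-1})-F(Z_i')\le4\Gamma^2\ln(1+1/y_i)$ and $F(j)\le u_0j^+$. Summing and using (5), we obtain $\sum_{i\le t}\widetilde{\mathbb E}f(Z_i')^2\le C\Phi_t(y)$. By (4) and (5), $\widetilde{\mathbb E}W_t\le C\Phi_t(y)$.

Lemma 3.3 applies to $Z$ with $j_0=0$ and $\gamma=u_0$. So Proposition 4.1 applies with $\theta=C\ln(n+1)$. For each $n$ it gives a pair in $\Pi$ with
$$R_t\le C\big(\Phi_t(y)+\ln(n+1)\big)\qquad(t\le n).\tag{6}$$

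*All horizons.* Let $T_0=0$ and $T_j=2^{2^j}$ for $j\ge1$. Put $\hat y_t=\min\{y_t,\,1+\min_j|t-T_j|\}$. Each shifted sequence $(\hat y_{T_j+i})_{i\ge0}$ is a clock. On the epoch $(T_j,T_{j+1}]$, restart and use the pair given by (6) for this clock. Expected costs add over epochs, and $\hat y_{T_j}=1$. Therefore
$$R_t\le C\Phi_t(\hat y)+C\sum_{j:\,T_j<t}\ln T_{j+1}\le C\Phi_t(y)+C\sum_{j:\,T_j<t}\ln T_{j+1}.$$
The last sum is at most $C\ln(t+2)$, and (2) completes the proof. ∎

## 5 The case of unobserved states

The converse rests on one fact: a small reserve at time $t$ must have been paid for on every long interval ending at $t$. We say that a pair satisfies the *window inequality* with constant $C_0\ge1$ if
$$t-k\le C_0(1+e_t)^2\exp\big(C_0(D_t-D_k)\big)\qquad(0\le k<t).\tag{7}$$

**Proposition 5.1.** *If a pair in $\Sigma$ satisfies (7), there is a clock $y$ with $\Phi_t(y)\le C(1+R_t)$ for all $t\ge1$. Here $C$ depends only on $C_0$ and $\lambda$.*

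*Proof.* Put $w_t=\sum_{k=0}^t\exp(-2C_0(D_t-D_k))$. By (7),
$$w_t\le1+\sum_{n\ge1}\min\Big\{1,\frac{C_0^2(1+e_t)^4}{n^2}\Big\}\le1+2C_0(1+e_t)^2.$$
Also $w_0=1$ and $w_t=1+\exp(-2C_0d_t)\,w_{t-1}$. It follows that $w_t\le w_{t-1}+1$ and
$$\ln w_t-\ln w_{t-1}\ge\frac1{w_t}-2C_0d_t.\tag{8}$$

Define $y_i=\min_{j\ge i}(w_j+j-i)$, so that $y_i=\min\{w_i,y_{i+1}+1\}$. Since $y_{i+1}\le w_{i+1}\le w_i+1$, this is a clock. It satisfies $\sqrt{y_t}\le C(1+e_t)$.

We now bound $\sum_{i\le t}1/y_i$. By (8), the indices with $y_i=w_i$ contribute at most $2C_0D_t+\ln(t+1)$. Split the other indices of $[1,t]$ into maximal intervals $[i,j-1]$. On such an interval, $y_m=y_j+j-m$. If $j\le t$, then $y_j=w_j$, and (8) gives
$$\sum_{m=i}^{j-1}\frac1{y_m}\le\ln\frac{y_i}{w_j}\le\ln\frac{w_i}{w_j}\le2C_0(D_j-D_i).$$
An interval with $j=t+1$ contributes at most $\ln(t+1)$. Altogether,
$$\sum_{i\le t}1/y_i\le4C_0D_t+2\ln(t+1).$$
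Finally, (7) with $k=0$ gives $\ln(t+1)\le C(1+e_t+D_t)$. We conclude by Proposition 3.2(i). ∎

**Theorem 5.2.** *For every pair in $\Pi$, there is a clock $y$ with $\Phi_t(y)\le C(1+R_t)$ for all $t\ge1$.*

*Proof.* We prove (7). Put $n=t-k$, $D=D_t-D_k$ and $h=2(e_t+D+2)$. By Proposition 3.2(ii) and Markov's inequality, the event
$$\mathcal E=\Big\{\Big|J_k+\sum_{i=k+1}^tX_i\Big|\le h\Big\}$$
has probability at least $1/2$.

Let $\mathbb Q$ be the law on $(a^t,s^t)$ that agrees with $\mathbb P$ up to time $k$ and then draws $(a_i,s_i)$ from $K_{b_i}$, where $b_i=\tau_i(a^{i-1})$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le D$. By data processing, $D\ge\frac12\ln(1/\mathbb Q(\mathcal E))-\ln2$, so
$$\mathbb Q(\mathcal E)\ge\tfrac14\exp(-2D).\tag{9}$$

Under $\mathbb Q$, condition on $\mathcal F_k$ and $a^t$. Because the pair is in $\Pi$, this fixes $b^t$, and $s_{k+1},\dots,s_t$ become independent with laws $K_{b_i}(\cdot\mid a_i)$. These laws have full support.

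Call $(a,b)$ *mute* if $x^s_{ab}$ does not depend on $s$. For a mute pair, $e^{-x^s_{ab}}<\rho_b\le1$ because $|A|\ge2$, so $x^s_{ab}\ge\kappa$. For any other pair, the conditional variance of $X_i$ is at least $\kappa$. Fix a small constant $\gamma>0$. There are two cases.

- At most $\gamma n$ stages of the window are not mute. Then $J_k+\sum X_i\ge\kappa n$, so $\mathcal E$ requires $h\ge\kappa n$.
- More than $\gamma n$ stages are not mute. Then $\sum X_i$ is a sum of bounded independent terms with variance at least $\kappa n$. By the Berry–Esseen theorem and $h\ge1$, it falls in a given interval of length $2h$ with probability at most $Ch/\sqrt n$.

In both cases the conditional probability of $\mathcal E$ is at most $Ch/\sqrt n$. With (9), this gives $\sqrt n\le Ch\exp(2D)\le C(1+e_t)\exp(3D)$. Thus (7) holds, and Proposition 5.1 applies. ∎

Theorems 4.3 and 5.2 together give the characterization announced in the introduction.

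**Corollary 5.3.** *The following hold in $\Pi$.*

*(i) Some pair has $R_t\le Ct^{1/3}$ for all $t$. For every pair and every $m\ge1$, at most $Cm^3$ horizons $t$ have $R_t\le m$.*

*(ii) $v^\Pi_\delta-v\asymp(1-\delta)^{2/3}$ as $\delta\to1$. One pair attains this order for all $\delta$.*

*(iii) Uniformly in the integers $T\ge0$ and $L\ge1$,*
$$1+\inf_\Pi\max_{T<t\le T+L}R_t\asymp\ln(T+1)+L^{1/3}.$$

*Proof.* (i): For the upper bound, take $y_t=(1+t)^{2/3}$. Conversely, consider $N$ horizons with $R_t\le m$ and the clock of Theorem 5.2. Each of them has $y_t\le Cm^2$. At the last one, $Cm\ge\Phi_t(y)\ge N/(Cm^2)$.

(ii): The upper bound follows from (1), (i) and Jensen's inequality. For the lower bound, take $m=\kappa(1-\delta)^{-1/3}$ with $\kappa$ small. By (i), the horizons with $R_t\le m$ carry at most half of the probability weights $(1-\delta)\delta^{t-1}$. Since $R_t\ge0$, the right side of (1) is at least $(1-\delta)m/2$.

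(iii): For the upper bound, take $y_t=1+\min\{t,\,L^{2/3}+(T-t)^+\}$. The lower bound follows from (2), Theorem 5.2 and (i). ∎

**Remark 5.4.** When the cost does not depend on $a$, a pair in $\Pi$ is a tree code of rate $\ln|A|$. The two theorems then describe the distortion redundancy that one tree code can achieve on all its prefixes simultaneously.

## 6 The case of observed states

The conditioning used in Theorem 5.2 fails in $\Sigma$, because player 2 can react to the states. Whether this helps depends on the vectors $(\pi_b,\mu_b)$.

We call the game *rigid* if the vectors $(\pi_b)_{b\in B_0}$ are linearly independent and some $\nu\in\mathbb R^S$ satisfies
$$\langle\pi_b,\nu\rangle=\mu_b\quad(b\in B_0),\qquad\mathbb E_{\bar q}(x^s_{ab}-\nu_s)^2\ne\mathbb E_{\bar q}\nu_s^2.\tag{10}$$
We call it *flat* if there are $\beta^+,\beta^-\in\Delta(B_0)$ with
$$\sum_b\beta_b^\pm\pi_b=p,\qquad\sum_b\beta_b^-\mu_b<0<\sum_b\beta^+_b\mu_b.\tag{11}$$
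Equivalently, $g$ takes both signs on the set of minimizers of the Lagrangian $\mathbb E_qc+\lambda g(q)$.

**Theorem 6.1.** *The following hold in $\Sigma$.*

*(i) If the game is rigid, Theorem 5.2 and Corollary 5.3 remain true with $\Sigma$ in place of $\Pi$.*

*(ii) If the game is flat, some pair has $R_t\le C\ln(t+1)$ for all $t\ge1$. In particular, $v_\delta^\Sigma-v=O\big((1-\delta)\ln\frac1{1-\delta}\big)$ as $\delta\to1$.*

*Proof.* (i): It suffices to prove (7). Denote the two second moments in (10) by $V_1$ and $V_0$, in that order. By linear independence, there is $\zeta\in\mathbb R^S$ with $\langle\pi_b,\zeta\rangle=\mathbb E_{K_b}(x-\nu_s)^2$ for $b\in B_0$. Averaging with $\bar\beta$ gives $\langle p,\nu\rangle=0$ and $\langle p,\zeta\rangle=V_1$.

Fix $n\le t$ and put $\chi_i=X_i-\nu_{s_i}$. With sums over $t-n<i\le t$, define
$$M=\sum\big(\chi_i-\mathbb E[\chi_i\mid\mathcal F_{i-1}]\big),\qquad N=\sum\nu_{s_i},\qquad U_n=\sum\sqrt{d_i}.$$
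The variable $M+N$ is centered and equals $J_t-J_{t-n}+\Lambda-\sum\mathbb E[\chi_i\mid\mathcal F_{i-1}]$. Proposition 3.2, together with $J_{t-n}\ge0$ and $d_i\le C\sqrt{d_i}$, gives
$$\|M+N\|_1=2\,\mathbb E(M+N)^+\le C(1+e_t+U_n).\tag{12}$$

Next we show that $M$ and $N$ cannot cancel. Proposition 3.2(iii), applied to $x-\nu$ and to $(x-\nu)^2-\zeta$, gives $\|M\|_2^2=nV_1+O(U_n)$. The states are i.i.d., so $\|N\|_2^2=nV_0$. If $U_n\le\gamma n$ for a small constant $\gamma>0$, then $V_0\ne V_1$ yields
$$\|M+N\|_2\ge\big|\|M\|_2-\|N\|_2\big|\ge\kappa\sqrt n.$$
Azuma's inequality, applied separately to $M$ and $N$, gives $\|M+N\|_4\le C\sqrt n$. Hölder's inequality $\|\cdot\|_2^3\le\|\cdot\|_1\|\cdot\|_4^2$ then gives $\|M+N\|_1\ge\kappa\sqrt n$. By (12),
$$\sqrt n\le C_1(1+e_t+U_n)$$
for a constant $C_1\ge1/\gamma$. This bound also holds when $U_n>\gamma n$.

Thus $U_n\ge\sqrt n/(2C_1)$ whenever $n\ge n_0:=\lceil4C_1^2(1+e_t)^2\rceil$. If $t-k\ge n_0$, Hardy's inequality gives
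$$4(D_t-D_k)\ge\sum_{n=n_0}^{t-k}\Big(\frac{U_n}n\Big)^2\ge\frac1{4C_1^2}\ln\frac{t-k}{n_0}.$$
This proves (7), which is immediate when $t-k<n_0$.

(ii): Consider the rule that uses $(\beta^+,\beta^+e^{-x})$ when $I_{i-1}<0$ and $(\beta^-,\beta^-e^{-x})$ otherwise. By (11), $\beta^\pm e^{-x}$ are kernels, and $I_t=W_t$ has a drift of size at least $\kappa$ toward $0$.

Lemma 3.3, applied to $I$ and $-I$, shows that $\widetilde{\mathbb E}|W_t|\le C$. It also allows $\theta=C\ln(n+1)$ in Proposition 4.1. Restarting on the epochs of Theorem 4.3 gives $R_t\le C\ln(t+1)$. The discounted bound follows from (1) and Jensen's inequality. ∎

The two classes cover almost every game, and the solution of Problem 2.1 tells them apart.

**Theorem 6.2.** *Fix $A,B,S$ and $p$. For Lebesgue-almost every $c$ with an active constraint, Problem 2.1 has a unique solution, and $|\operatorname{supp}\bar\beta|\le|S|+1$. The game is rigid if $|\operatorname{supp}\bar\beta|\le|S|$ and flat otherwise.*

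*Proof.* *Parametrization.* Fix a nonempty $B_1\subset B$. On the kernels with support $A\times B_1$ in every state, $g$ is smooth, convex, and negative at the uniform kernel. Its zero set $\mathcal H$ is therefore a smooth hypersurface, possibly empty.

Take as parameters $q\in\mathcal H$, $\lambda>0$, $z\in\mathbb R^S$ and $(x^s_{ab})_{b\notin B_1}$. Complete $x$ by $x^s_{ab}=\ln(\beta(q)_b/q^s_{ab})$ for $b\in B_1$, and map the parameters to $c=z+\lambda x$. The domain has dimension $|A||B||S|$, so this smooth map sends null sets to null sets. By Proposition 3.1, every active game, together with any of its solutions, arises in this way for some $B_1$. We may thus discard null sets of parameters.

*Support.* Discard the parameters with $\rho_b=1$ for some $b\notin B_1$. Then every $\beta\in\mathcal B$ has support $B_0$. The vectors $(\pi_b,\mu_b)_{b\in B_0}$ must be linearly independent, since moving $\beta$ along a linear relation would reduce its support. Hence $\mathcal B$ is a singleton and $|B_0|\le|S|+1$.

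If equality holds, these vectors form a basis in which $(p,0)$ has positive coordinates. So do the vectors $(p,\pm\eta)$ for small $\eta>0$, and the game is flat.

*Independence of the $\pi_b$.* Now let $|B_1|\le|S|$. Fix $b\in B_1$, actions $a\ne a'$ and states $s\ne s'$. Let $\partial_s$ be the direction that moves mass from $(a',b)$ to $(a,b)$ in state $s$. It changes neither $\beta(q)$ nor any of the vectors $\pi$, and
$$\partial_sg=p_s\ln(q^s_{ab}/q^s_{a'b}).$$
Where this vanishes, $\partial_s$ is tangent to $\mathcal H$ and changes $q^s_{ab}-q^s_{a'b}$. Such points form a null subset of $\mathcal H$. Discard them for both $s$ and $s'$.

On the remaining set, $\partial_s$ is transversal to $\mathcal H$. So the map that sums out the action of player 1 is a submersion from this set to $\Delta(B_1)^S$. Almost every matrix in $\Delta(B_1)^S$ has rank $|B_1|$. The vectors $\pi$ indexed by $B_1$ are therefore independent on an open subset of $\mathcal H$ of full measure.

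*The second moments differ.* On this subset, let $\nu$ be the least-norm solution of the equations in (10), and put $\Theta=\mathbb E_q(x-\nu)^2-\mathbb E_q\nu^2$. The vector field
$$\mathsf t=\frac{\partial_s}{\partial_sg}-\frac{\partial_{s'}}{\partial_{s'}g}$$
is tangent to $\mathcal H$. It preserves $\beta(q)$, all the $\pi_{b'}$, and $\mu_{b'}$ for $b'\ne b$. It also preserves $\mu_b$, because $g=-\sum_{b'}\beta(q)_{b'}\mu_{b'}$. Hence it preserves $\nu$.

With $\nu$ held fixed, $\partial_s\Theta=-(x^s_{ab}+x^s_{a'b}-2\nu_s-2)\,\partial_sg$. It follows that
$$\mathsf t\Theta=\ln\frac{q^s_{ab}q^s_{a'b}}{q^{s'}_{ab}q^{s'}_{a'b}}+2(\nu_s-\nu_{s'}),\qquad
\mathsf t^2\Theta=\sum_{r\in\{s,s'\}}\frac{1/q^r_{ab}-1/q^r_{a'b}}{p_r\ln(q^r_{ab}/q^r_{a'b})}<0.$$
So $\Theta$ has at most two zeros on each integral curve of $\mathsf t$. By Fubini's theorem in local flow coordinates, its zero set is null. Outside that set the game is rigid. ∎

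## 7 Sharp constant and examples

We call the game *balanced* if $\mu_b=0$ and $\mathbb E_{K_b}x^2=V$ for every $b\in B_0$. Let $-\mathfrak a\approx-2.33811$ be the largest zero of the Airy function $\operatorname{Ai}$.

**Theorem 7.1.** *In a balanced game, for both $\mathcal X=\Pi$ and $\mathcal X=\Sigma$,*
$$v^{\mathcal X}_\delta=v+\big(\mathfrak a\,\lambda\,(V/2)^{1/3}+o(1)\big)(1-\delta)^{2/3}\qquad(\delta\to1).$$

*Proof.* Put
$$\varepsilon=1-\delta,\qquad w=\Big(\frac V{2\varepsilon}\Big)^{1/3},\qquad\omega=\mathfrak a\,\varepsilon w=\frac{\mathfrak aV}{2w^2}.$$
We must show that the loss is $\lambda\omega+o(w^{-2})$. Write $\langle F_t\rangle=\varepsilon\sum_{t\ge1}\delta^{t-1}F_t$. If $F_0=0$ and $F_t=O(t)$, then
$$\langle F_t-F_{t-1}\rangle=\varepsilon\langle F_t\rangle,\qquad\langle F_{t-1}\rangle=\delta\langle F_t\rangle.\tag{13}$$
In particular, the discounted loss of a pair is $\varepsilon\langle R_t\rangle=\lambda\langle d_t+\varepsilon e_t\rangle$.

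*A test function.* For $j>0$, let $\varphi(j)=\ln\operatorname{Ai}(j/w-\mathfrak a)$. The Airy equation gives
$$\tfrac V2(\varphi''+\varphi'^2)=\varepsilon j-\omega.\tag{14}$$
Set $h=w^{3/4}$ and $H=w^{5/4}$, so that $h^{-3}$ and $\varepsilon h$ are $o(w^{-2})$. The zero $-\mathfrak a$ is simple, and $\operatorname{Ai}'(\xi)/\operatorname{Ai}(\xi)=-\sqrt\xi+O(1/\xi)$ as $\xi\to\infty$. With (14), these facts give, for large $w$:

- $|\varphi^{(k)}|\le Ch^{-k}$ on $[h,H]$ for $k=1,2,3$;
- $\varphi'(h)\ge\kappa/h$, $\varphi''(h)<0$ and $\varphi''(H)=o(w^{-2})$;
- $\varphi'\le-1/w$ on $[Cw,H]$.

Define $G$ on $\mathbb R$ by $G(0)=0$ and $G'(j)=\varphi'(\min\{\max\{j,h\},H\})$. We take $G''$ right-continuous. Uniformly in $j$,
$$\tfrac V2\big(G''(j)+G'(j)^2\big)\ge\varepsilon\min\{j,H\}-\omega-o(w^{-2}),\tag{15}$$
and for $j\ge h$ the two sides differ by $o(w^{-2})$.

*Lower bound in $\Sigma$.* Let $j=J_{t-1}+2h$, $\gamma=G'(j)$ and $\Delta=J_t-J_{t-1}$. Write $\mathbb E'$ for expectation given $\mathcal F_{t-1}$. Since $r|\ln r|^3$ is bounded on $(0,1]$, we have $\mathbb E'|\Delta|^3\le C$.

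The function $r\mapsto\sum_{a,s}r(a,s)\ln^2(p_s/r(a,s))$ is bounded. For $b\in B_0$, it is smooth near $K_b$ and equals $V$ there. As in Proposition 3.2(iii), it follows that $\mathbb E'\Delta^2=V+O(\hat d_t^{1/2})$.

If $b_t\in B_0$, the variational formula for relative entropy gives
$$\gamma\,\mathbb E'X_t\le\hat d_t+\ln\mathbb E_{K_{b_t}}e^{\gamma x}\le\hat d_t+V\gamma^2/2+Ch^{-3}.$$
The final bound also holds for $b_t\notin B_0$ and large $w$, because then $\hat d_t\ge\kappa$ while $|\gamma|\le C/h$. By (3), $\mathbb E'\Delta=\mathbb E'X_t-\hat d_t$.

Both $j$ and $j+\Delta$ exceed $h$, so
$$G(j+\Delta)-G(j)\le\gamma\Delta+\tfrac12G''(j)\Delta^2+o(w^{-2})(\Delta^2+|\Delta|^3).$$
Combine these estimates with the case $j\ge h$ of (15) and with $h^{-2}\hat d_t^{1/2}\le\hat d_t/h+h^{-3}$. We obtain
$$\mathbb E[G(J_t+2h)-G(J_{t-1}+2h)]\le(1+C/h)d_t+\varepsilon e_{t-1}-\omega+o(w^{-2}).$$
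Now apply (13) to $F_t=\mathbb EG(J_t+2h)-G(2h)$, which is at least $-Ce_t/h$. This yields
$$(1+C/h)\langle d_t+\varepsilon e_t\rangle\ge\omega-o(w^{-2}).$$

*Upper bound in $\Pi$.* Use the rule $(\bar\beta,q(u_t))$ with $u_t=VG'(I_{t-1})$. The increments of $I$ are bounded. By Lemma 4.2, they have conditional mean $u_t$ and conditional second moment $V+O(1/h)$. Over a bounded distance, $G'^2$ changes by $O(h^{-3})$. Taylor's formula and (15) therefore give
$$\widetilde{\mathbb E}[G(I_t)-G(I_{t-1})]\ge\widetilde{\mathbb E}\Big[\frac{u_t^2}{2V}+\varepsilon\min\{I_{t-1},H\}\Big]-\omega-o(w^{-2}).\tag{16}$$

The drift of $I$ is at least $\kappa/h$ below $0$ and at most $-\kappa/w$ above $Cw$. Lemma 3.3 gives, uniformly in $t$,
$$\widetilde{\mathbb P}(I_t<-C-\theta)\le Ch^2e^{-\kappa\theta/h},\qquad\widetilde{\mathbb P}(I_t>Cw+\theta)\le Cw^2e^{-\kappa\theta/w}.\tag{17}$$
Hence $\widetilde{\mathbb E}|I_t|\le Cw\ln w$ and $\widetilde{\mathbb E}(I_t-H)^+=o(1)$. From (16) and Lemma 4.2,
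$$\widetilde{\mathbb E}X_t\le\widetilde{\mathbb E}\big[I_t-I_{t-1}-\varepsilon I_{t-1}+G(I_t)-G(I_{t-1})\big]+\omega+o(w^{-2}).$$
Using (13) and $|G(j)|\le C|j|/h$, we get
$$\varepsilon\langle\widetilde{\mathbb E}W_t\rangle\le\varepsilon^2\langle\widetilde{\mathbb E}I_t\rangle+\varepsilon\langle\widetilde{\mathbb E}G(I_t)\rangle+\omega+o(w^{-2})=\omega+o(w^{-2}).$$

By (17), Proposition 4.1 applies with $n=\lceil\varepsilon^{-2}\rceil$ and $\theta=Ch\ln w$. Its overhead adds $O(\varepsilon h\ln w)$ to the discounted loss. The horizons beyond $n$ add $O(\varepsilon^2\sum_{t>n}t\delta^{t-1})$. Both terms are $o(w^{-2})$. ∎

### 7.1 Coordination games

Let $A=B=S$ have $d\ge2$ elements and let $p$ be uniform. The cost is $0$ if $a=b=s$ and $1$ otherwise. These are the games of [2, Section 6.1], and $d=2$ is online matching pennies [6].

Define $v\in(0,1-d^{-2})$ and $\lambda$ by
$$-v\ln v-(1-v)\ln(1-v)+v\ln(d^2-1)=\ln d,\qquad\frac1\lambda=\ln\frac{(1-v)(d^2-1)}v.$$
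With $z_s=v$, the number $e^{-x^s_{ab}}/d$ equals $1-v$ when $a=b=s$ and $v/(d^2-1)$ otherwise. So $(\lambda,z)$ is the certificate, the uniform law lies in $\mathcal B$, and $v$ is the value.

Under every $K_b$ and every $\bar q^s$, the cost is a Bernoulli variable with mean $v$. The game is thus balanced, with $V=v(1-v)/\lambda^2$. It is also rigid, with $\nu=0$. In both information structures,
$$v_\delta-v\sim\mathfrak a\Big(\frac{\lambda v(1-v)}2\Big)^{1/3}(1-\delta)^{2/3}.$$
For $d=2$ we have $v\approx0.18929$ and $\lambda\approx0.39166$, and the coefficient is approximately $0.727$.

### 7.2 Matching pennies with abstention

Take $d=2$ and give player 2 a third action $*$, with constant cost $\ln(7/2)/\ln21\approx0.411$. Put $\lambda=1/\ln21$ and $z_s=\lambda\ln(7/4)$. Then $\rho_b=1$ for all three actions, and
$$\pi_0=\big(\tfrac{11}{12},\tfrac1{12}\big),\qquad\pi_1=\big(\tfrac1{12},\tfrac{11}{12}\big),\qquad\pi_*=\big(\tfrac12,\tfrac12\big),$$
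$$\mu_0=\mu_1=\tfrac18\ln12-\tfrac78\ln\tfrac74<0,\qquad\mu_*=\ln2>0.$$
The vectors $(\pi_b,\mu_b)$ form a basis of $\mathbb R^3$ in which $(p,0)$ has positive coordinates. So $(\lambda,z)$ is the certificate, the constraint is active, and the game is flat.

The gradient of $\rho_b$ with respect to $(z,\lambda)$ is $(\pi_b,\mu_b)/\lambda$. By the implicit function theorem, the three equations $\rho_b=1$ remain solvable under small perturbations of $c$, and the coordinates of $(p,0)$ remain positive. Hence, on an open set of games,
$$v^\Pi_\delta-v\asymp(1-\delta)^{2/3},\qquad v^\Sigma_\delta-v=O\Big((1-\delta)\ln\frac1{1-\delta}\Big).$$

## 8 Conclusions

When the states are unobserved, one family of profiles describes the achievable regret in every game with an active entropic constraint. It shows that discounting, or ignorance of the horizon, forces a cube-root regret. In almost every such game, observing the states removes this cost exactly when the solution of the static problem uses $|S|+1$ actions of player 2.

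We have not determined the leading constant for unbalanced games, the exact order of the regret in flat games, or the behavior in $\Sigma$ of the null set of games that are neither rigid nor flat. Our strategies also require a search of exponential size.
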